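# A Rice Theorem for Effective Syntax in Datalog with Negation over Unordered Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum interventions for an undefined Datalog answer can be computed in polynomial time under certain semantic conditions, one of which is coverage. Thapa asked which syntactic restrictions guarantee coverage at every undefined observation. We prove that no effective restriction captures this guarantee. We consider unordered databases with one fixed binary relation and one mutable unary relation, and programs without built-in predicates or aggregation. Every recursively enumerable set of programs that guarantee coverage misses, even up to equivalence, a program with at most one undefined state for each value of the fixed relation. This is a case of a Rice-type theorem. Suppose that a property of families of states holds for all families with at most one member and survives fixing and identifying facts. Then it has an effective syntax only if it holds for every family. We also classify closure under Boolean operations: closure of the undefined states has an effective syntax exactly when each operation depends on at most one argument. The proofs use no complexity assumption, and the negative results also hold for first-order logic and for least and partial fixed-point logic.

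## 1 Introduction

A user who receives an undefined answer wants to know which updates would settle it. Under the well-founded semantics (WFS), finding a smallest such update is NP-hard even for a one-rule program. Thapa [20] gives a polynomial-time algorithm under three conditions on the query. One of them is *coverage*: if the answer is still undefined after some updates, it remains undefined when any one of them is undone. Testing coverage on an instance is coNP-complete. The first open question of [20] therefore asks which restrictions on the rules guarantee it at every undefined observation.

**Example 1.** Let the $\mathsf{Edge}$ facts be fixed and the $\mathsf{On}$ facts be mutable. Consider
$$\mathsf{bad}\leftarrow \mathsf{Edge}(x,y),\neg\mathsf{On}(y),\qquad q\leftarrow\neg\mathsf{bad},\neg q .$$
The goal $q$ is undefined exactly when every edge target is on, so this program guarantees coverage. Now add $\mathsf{On}(x)$ to the first body. On a two-cycle with vertices $a,b$, the undefined states are $\varnothing$ and $\{a,b\}$, and coverage fails. A weaker guarantee survives: on every graph, the undefined states are closed under intersection.

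The best answer to the question would be an *effective syntax*. This is an enumerable set of programs that all give the guarantee and that contains an equivalent of every program giving it. Undecidability of the guarantee does not exclude such an answer. It is undecidable whether a program can ever return an undefined answer, yet the total games of Flum, Kubierschky, and Ludäscher [11] express every program that cannot. To exclude an effective syntax, we must account for all rewritings of a program, including those with more recursion and more variables.

**Example 2.** Let the fixed facts provide sets $X_1,\dots,X_n,Z$, and let $f,g$ be polynomials. Suppose that one state unlocks a bijection showing $|Z|=f(|X_1|,\dots,|X_n|)$, and another state unlocks such a bijection for $g$. A program can return undefined exactly when the current state unlocks a correct bijection. If $f=g$ has no solution, this program has at most one undefined state and guarantees coverage.

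We arrange that, in either state, a given rewriting of the program learns nothing about the other bijection. An enumeration of safe rewritings would then enumerate the unsolvable Diophantine equations.

**Our contributions.** All four results concern unordered databases with a fixed binary and a mutable unary relation, and programs without built-in predicates or aggregation.

1. **Forced patterns.** Suppose that an enumerable set of programs expresses all first-order queries with at most one satisfying state per graph. We prove that every finite pattern of undefined states then occurs in one of its programs (Section 4, Theorem 10).
2. **Rice theorem.** Let a property be preserved by fixing and identifying facts, and let it hold for all families with at most one state. It has an effective syntax if and only if it holds for all families (Section 5, Theorem 12).
3. **Coverage.** Coverage has no effective syntax, even when only deletions are allowed. The same holds for the three conditions of [20] taken together (Section 5, Corollary 13).
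4. **Closure dichotomy.** Closure of the undefined states under a set of Boolean operations has an effective syntax if and only if each operation depends on at most one argument (Section 5, Theorem 15).

## Related Work

Several classical preservation theorems fail on finite structures. Ajtai and Gurevich [2] refute Lyndon's theorem, and Kuperberg [15] refutes it on words. Dawar and Sankaran [8] show that no fixed number of quantifier alternations suffices for the sentences preserved under extensions. Chen and Flum [6] show that universal equivalents cannot be computed even when they exist. The homomorphism preservation theorem, in contrast, survives [17].

Alechina and Gurevich [3] propose seeking new syntactic characterizations where the classical ones fail, and van Benthem, ten Cate, and Yang [4] return to this question. The negative results above concern particular fragments. We exclude every enumerable fragment, for a different family of properties. It includes the closure conditions of Schaefer's Horn, dual Horn, bijunctive, and affine relations [18]. It does not include monotonicity, which can fail for a family with one member.

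Stolboushkin and Taitslin [19] prove that the queries with finite answers have no effective syntax over a specially constructed infinite domain. Our databases have no interpreted domain. Hartmanis and Hemachandra [13] relate enumerations of unambiguous machines to complete sets for UP.

Our construction combines several known ideas. Dawar, Hella, and Kolaitis [7] show that a relation can be implicitly definable without being definable with finitely many variables. Gurevich and Shelah [12] adjoin a power set to make rigidity first-order expressible, and we use the same device. Hiding a parity from the pebble game goes back to Cai, Fürer, and Immerman [5], and splitting a bit into shares is standard in cryptography. We use these ingredients to control which of several witnesses a state reveals.

## 2 Preliminaries

**Programs and States.** A *program* is a finite set of safe, constant-free Datalog rules with default negation and a nullary goal $q$. Its extensional predicates are the binary $\mathsf{Edge}$ and the unary $\mathsf{On}$. For a set $X$ of ground atoms, the *reduct* deletes each ground rule that negates a member of $X$ and drops the remaining negative literals. Start from $\varnothing$ and repeatedly take the least model of the reduct. The even iterates increase to the true atoms, and the odd iterates decrease to the atoms that are not false [21].

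A *graph* $D$ is a finite nonempty set of $\mathsf{Edge}$ facts, and $V(D)$ is its set of constants. A *state* is a set $U\subseteq V(D)$, the extension of $\mathsf{On}$. The *distance* between states is the size of their symmetric difference. Let
$$\mathrm{Und}_\Pi(D)=\{U\subseteq V(D)\mid q\text{ is undefined under }\Pi\text{ on }(D,U)\}.$$
Programs $\Pi,\Pi'$ are *equivalent* if $\mathrm{Und}_\Pi=\mathrm{Und}_{\Pi'}$. Our negative results therefore also hold when all three truth values must agree. We write $[m]=\{1,\dots,m\}$ and $[m]_0=\{0,\dots,m\}$.

**Effective Syntax.** A *family* is a set of subsets of a specified finite set. A *property* is a class of families closed under isomorphism.

**Definition 3.** A program $\Pi$ *guarantees* a property $\mathcal K$ if $\mathrm{Und}_\Pi(D)\in\mathcal K$ for every graph $D$. An *effective syntax* for $\mathcal K$ is a recursively enumerable (r.e.) set of programs that all guarantee $\mathcal K$ and that contains an equivalent of every program guaranteeing $\mathcal K$.

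**Coverage.** An instance in the sense of [20] specifies fixed facts, mutable facts, and an observed state $E$. Coverage requires that every undefined state satisfy a prime implicant of undefinedness that holds at $E$. By [20, Section 6], this is equivalent to the condition on undoing one update given in the introduction.

Iterating that condition, coverage holds at an undefined $E$ exactly when, for each undefined $F$, all $G$ with $E\cap F\subseteq G\subseteq E\cup F$ are undefined. Hence coverage holds at every undefined observation exactly when the undefined states form a *subcube*: the family is empty or has the form $\{G\mid A\subseteq G\subseteq B\}$. Fixing some facts preserves this form. We therefore say that $\Pi$ *guarantees coverage* if every $\mathrm{Und}_\Pi(D)$ is a subcube.

We keep one predicate fixed because the question otherwise degenerates.

**Proposition 4.** *Suppose that coverage holds for $\Pi$ at every undefined observation, even when arbitrary $\mathsf{Edge}$ and $\mathsf{On}$ facts are mutable. Then either $q$ is never undefined, or it is undefined exactly on the databases that omit certain of three kinds of fact: $\mathsf{On}$ facts, loops, and other edges.*

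Appendix A gives the proof.

**Finite-Variable Queries.** All structures are finite and relational. We write $\mathfrak A\equiv_k\mathfrak B$ if there is a *$k$-system* between them. This is a nonempty set of partial isomorphisms of size at most $k$, closed under restriction, in which each map of size less than $k$ extends to any given element of either structure. The relation $\equiv_k$ is the equivalence relation of the $k$-pebble game.

A *query* $Q$ assigns a family $Q(D)$ of states to each graph. A *presentation* of $Q$ consists of an algorithm deciding $U\in Q(D)$ and a number $k\ge1$ such that the answer is invariant under $\equiv_k$. A set of queries is *enumerable* if it is given by an r.e. set of presentations. A sentence about $(D,U)$ defines the query that returns its satisfying states.

**Lemma 5.**
1. *A presentation of $\mathrm{Und}_\Pi$ can be computed from $\Pi$.*
2. *Every first-order query equals $\mathrm{Und}_\Pi$ for a program consisting of nonrecursive rules for an atom $p$ and the rule $q\leftarrow p,\neg q$.*

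*Proof sketch.* A $k$-system respects each application of a rule with at most $k$ variables. For the second claim, translate the sentence into nonrecursive rules (Appendix A). ∎

A program of the form in Lemma 5(2) is *simple* if $|\mathrm{Und}_\Pi(D)|\le1$ for all $D$.

Presentations can also be computed from sentences of first-order logic and of least and partial fixed-point logic [14]. Our negative proofs use only presentations and the expressibility of first-order queries, so they apply to these logics as well.

## 3 Locks and Vaults

### 3.1 Locks

A *lock* is a structure with unary relations $\mathsf{In},\mathsf{Ref},\mathsf{Code},\mathsf{Root}$, a binary relation $\mathsf{Adj}$, and ternary relations $\mathsf{Pair},\mathsf{Mem}$. For $c\in\mathsf{Code}$, let $\rho_c=\{(u,v)\in\mathsf{Ref}^2\mid\mathsf{Mem}(c,u,v)\}$.

**Definition 6.** A subset $W$ of a lock is a *key* if the following conditions hold.

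1. $\mathsf{Pair}$ is the graph of a bijection from some set of elements, the *pair elements*, onto $\mathsf{In}\times\mathsf{Ref}$.
2. Some $\rho_c$ is empty. For all $c\in\mathsf{Code}$ and $u,v\in\mathsf{Ref}$, some $\rho_{c'}$ equals $\rho_c\cup\{(u,v)\}$.
3. No $\rho_c$ is a nonidentity automorphism of $(\mathsf{Ref},\mathsf{Adj})$.
4. $W$ consists of pair elements, and the corresponding pairs form an isomorphism from $(\mathsf{In},\mathsf{Adj})$ to $(\mathsf{Ref},\mathsf{Adj})$.

The key *opens* $v\in\mathsf{In}$ if it maps $v$ into $\mathsf{Root}$. All these conditions are first-order.

Let $H$ be an undirected graph, $\chi$ a colouring of its vertices by $0$ and $1$, and $h$ a vertex. The triple $(H,\chi,h)$ is *$k$-hiding* if $H$ has no nonidentity automorphism, $\chi(h)=0$, and $(H,\chi)\equiv_k(H,1-\chi)$.

The *standard lock* for the triple has $H$ on $\mathsf{In}$ and a disjoint copy of $H$ on $\mathsf{Ref}$. It has one further element for each pair in $\mathsf{In}\times\mathsf{Ref}$ and one code for each binary relation on $\mathsf{Ref}$. Its only root is the copy of $h$. The colouring is not part of the lock.

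**Lemma 7.**
1. *Every lock has at most one key. A standard lock has a key, and this key opens exactly $h$.*
2. *Given $k$ and $d$, we can compute a $k$-hiding triple with more than $d$ vertices.*

*Proof sketch.* Two keys differ by an automorphism of the reference graph. A large random coloured graph is hiding (Appendix B). ∎

### 3.2 Vaults

Fix $m\ge1$ and a nonempty family $R=\{x_1,\dots,x_t\}$ of distinct nonempty subsets of $[m]$. An *equation* $e$ has the form $f=g$, where $f,g$ are polynomials in $n$ variables with coefficients in $\mathbb N$. For $j\in[t]$, let
$$f_j=1+jf+(t-j)g .$$
For $j\ne j'$, the polynomials $f_j$ and $f_{j'}$ agree exactly at the solutions of $e$ in $\mathbb N^n$.

Write $f_j$ as a sum of monomials with coefficient one, allowing repetitions. Given sets $X_1,\dots,X_n$, each occurrence $\mu$ of a monomial determines a Cartesian product $X^\mu$. The empty product has one element. Let $P_j$ be the disjoint union of these products, so that
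$$|P_j|=f_j(|X_1|,\dots,|X_n|).$$
Given another set $Z$, a *$j$-slot* is an element of $Z\times P_j$. A *$j$-table* is a set of $j$-slots. It is *valid* if it is the graph of a bijection from $Z$ to $P_j$. Finally, let $C_j=x_j\times([m]_0\setminus x_j)$, listed in a fixed order.

A *vault* is built from a hiding triple, disjoint finite sets $X_1,\dots,X_n,Z$ with $Z\neq\varnothing$, and a $j$-table $T_j$ for each $j$.

1. It contains $X_1,\dots,X_n,Z$ as unary relations.
2. For each $j$, each $j$-slot $s$, and each $(a,b)\in C_j$, it contains a separate copy of the standard lock. We call $(a,b)$ the *type* of this lock. For $s=(z,(\mu,\bar u))$, the fact $\mathsf{Has}_{j,\mu,a,b}(z,\bar u,w)$ holds exactly for the elements $w$ of the lock.
3. The relation $\mathsf{Bit}_j$ has arity $r=|C_j|$. A *tuple of $s$* consists of one $\mathsf{In}$ vertex from each of the $r$ locks of $s$, in order. The relation contains exactly those tuples $(v_1,\dots,v_r)$ of $j$-slots $s$ for which
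$$\mathbf 1[s\in T_j]+\chi(v_1)+\dots+\chi(v_r)\quad\text{is odd}. \tag{1}$$

The signature depends only on $m$, $R$, and $e$.

**Graph Encoding.** Number the relation symbols $S_1,S_2,\dots$. The *graph of a vault* has a loop at each element. For each fact $S_i(a_1,\dots,a_r)$, it has a path of new vertices
$$u_1\to\dots\to u_r\to w_1\to\dots\to w_i$$
and the edges $u_l\to a_l$ for $l\in[r]$. First-order formulas recover the vault from its graph (Appendix B). Applied to an arbitrary graph, they define some structure of the same signature, its *decoding*.

**Blocks.** We partition the vertices of the graph of a vault into blocks $B_0,\dots,B_m$. In a lock of type $(a,b)$, the key belongs to $B_a$ and the other elements belong to $B_b$. Every vertex outside the locks belongs to $B_0$.

For $y\subseteq[m]_0$, let $B_y=\bigcup_{i\in y}B_i$. We use the same notation for its restriction to the vault. The state $B_y$ meets a lock of type $(a,b)$ as follows.

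| | $b\notin y$ | $b\in y$ |
|---|---|---|
| $a\in y$ | the key | the whole lock |
| $a\notin y$ | the empty set | the complement of the key |

**The Sentence.** In the decoding of any graph, the relations $X_i$ and $Z$ determine slots, and the $\mathsf{Has}$ relations determine their locks as induced substructures. Let $\varphi_j$ state the following about $U$.

* **(a)** $U$ contains no vertex outside the locks. It meets every lock of every slot as the table prescribes for $y=x_j$. Where the table mentions a key, that key exists.
* **(b)** The following $j$-table is valid: select a $j$-slot if some tuple of opened vertices, one from each of its locks, belongs to $\mathsf{Bit}_j$.

By (a), $U$ supplies the keys used in (b). Thus $\varphi_j$ is first-order. Let $\varphi_e=\varphi_1\vee\dots\vee\varphi_t$. This sentence does not depend on a hiding triple.

**Lemma 8.**
1. *If $e$ has no solution, then $\varphi_e$ has at most one satisfying state on every graph.*
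2. *On the graph of a vault, the satisfying states of $\varphi_e$ are exactly the sets $B_{x_j}$ for which $T_j$ is valid.*

*Proof sketch.* Condition (a) determines the state, and (b) forces $|Z|=|P_j|$. In a vault, (b) reads the table $T_j$ (Appendix B). ∎

Say that $y\subseteq[m]_0$ *exposes* $j$ if $y=x_j$ or $y=[m]_0\setminus x_j$. The sets $x_j$ are distinct and omit $0$, so each $y$ exposes at most one index.

**Lemma 9.** *Let $\mathfrak V,\mathfrak V'$ be vaults built from the same $k$-hiding triple and the same sets. If they differ only in tables whose indices are not exposed by $y$, then $(\mathfrak V,B_y)\equiv_k(\mathfrak V',B_y)$.*

*Proof sketch.* Each affected slot has a lock on which $B_y$ is empty or full. Reversing the colours in that lock compensates for changing the first term of (1) (Appendix B). ∎

## 4 Forced Patterns

For a family $R$ of subsets of $[m]_0$, let $R^+$ consist of the members of $R$, their complements, $\varnothing$, and $[m]_0$.

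**Theorem 10.** *Let $\mathcal Q$ be an enumerable set of queries, let $d\in\mathbb N$, and let $R$ be a nonempty family of nonempty subsets of $[m]$.*

1. *Suppose that $\mathcal Q$ contains every first-order query that returns at most one state on each graph. Then there are $Q\in\mathcal Q$, a graph $D$, and a partition of $V(D)$ into nonempty blocks $B_0,\dots,B_m$ such that, for every $y\subseteq[m]_0$,*
$$B_y\in Q(D)\iff y\in R,$$
*and no state at distance $1,\dots,d$ from $B_y$ belongs to $Q(D)$.*
2. *Suppose instead that $\mathcal Q$ contains every first-order query that returns a Boolean subalgebra of $2^{V(D)}$ on each graph $D$. Then the same conclusion holds with $R^+$ in place of $R$.*

*Proof sketch.* Consider the vaults in which one table is valid and the others are empty. Such a vault is determined by the sizes of the sets $X_i$, and a finite-variable query distinguishes these sizes only up to a computable threshold. We can therefore decide whether a presented query agrees with $\varphi_e$ at and near the block states of all these vaults.

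Some member of $\mathcal Q$ passes this test for each unsolvable equation. Since the unsolvable equations are not r.e., some member also passes it for a solvable equation. A solution gives a vault in which all tables are valid. By Lemma 9, each block state of this vault is indistinguishable from a tested one, which determines the answer of the query there. Appendix C gives the details. ∎

## 5 Properties with an Effective Syntax

### 5.1 Rice theorem and coverage

**Definition 11.** Let $\mathcal F$ be a family on $X$. Let $B_*,B_1,\dots,B_m\subseteq X$ be pairwise disjoint, with $B_1,\dots,B_m$ nonempty. The family
$$\Bigl\{y\subseteq[m]\ \Bigm|\ B_*\cup\bigcup_{i\in y}B_i\in\mathcal F\Bigr\}$$
is obtained from $\mathcal F$ by *sharing*. The facts in each $B_i$ are changed together, those in $B_*$ are present, and all others are absent.

**Theorem 12.** *Let $\mathcal K$ be a property that is closed under sharing and contains every family with at most one member. Then $\mathcal K$ has an effective syntax if and only if it contains every family.*

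*Proof.* If $\mathcal K$ contains every family, take all programs. Otherwise, choose a family $R_0$ on some $[m]$ with $R_0\notin\mathcal K$. It is nonempty.

Suppose that $\Psi$ is an effective syntax. Simple programs guarantee $\mathcal K$. By Lemma 5, the queries $\mathrm{Und}_\Pi$ with $\Pi\in\Psi$ therefore satisfy the hypothesis of Theorem 10(1). Apply it to $R=\{y\cup\{m+1\}\mid y\in R_0\}$. We obtain $\Pi\in\Psi$ and $D$ such that sharing with $B_*=B_{m+1}$ and $B_1,\dots,B_m$ turns $\mathrm{Und}_\Pi(D)$ into $R_0$. Hence $\mathrm{Und}_\Pi(D)\notin\mathcal K$, a contradiction. ∎

The theorem applies to subcubes and to families defined by one linear inequality. For each $c\ge1$, it applies to families with at most $c$ members and to families defined by clauses of width at most $c$.

The hypothesis on small families cannot be dropped. The property of containing either no state or all states is closed under sharing. The programs that do not mention $\mathsf{On}$ are an effective syntax for it.

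**Corollary 13.** *Let $\Psi$ be an r.e. set of programs containing an equivalent of every simple program. Then there are $\Pi\in\Psi$ and a graph $D$ such that*

1. *coverage fails in an instance over $D$ that permits only deletions, and*
2. *two undefined states are not connected by single-fact changes through undefined states.*

*In particular, none of the following guarantees has an effective syntax: coverage, coverage in instances that permit only deletions, and connectedness of the undefined states.*

*Proof.* Apply Theorem 10(1) with $m=3$, $d=1$, and $R=\{\{1\},\{1,2,3\}\}$. Let $B_{\{1,2,3\}}$ be both the observation and the set of mutable facts. The observation and $B_{\{1\}}$ are undefined, whereas $B_{\{1,2\}}$ is not. Thus coverage fails. Moreover, $B_{\{1\}}$ has no undefined neighbour. Simple programs give all three guarantees. ∎

The three conditions of the min–max theorem in [20] are that only one determinate value is reachable, that coverage holds, and that the supports of the prime implicants at the observation are nonempty subtrees of a common tree. A simple program meets them at every undefined observation with at least one mutable $\mathsf{On}$ fact. Its only other value is false, and its only prime implicant mentions every mutable fact. Corollary 13 thus also excludes an effective syntax for the three conditions together.

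**Corollary 14.** *If ZFC is consistent, there is a simple program such that ZFC proves of no equivalent program that it guarantees coverage.*

*Proof.* The programs for which ZFC proves the guarantee form an r.e. set. A failure of the guarantee has a finite witness, which ZFC can verify. By consistency, every program in the set guarantees coverage. Apply Corollary 13. ∎

### 5.2 Closure under Boolean operations

An operation $\omega:\{0,1\}^a\to\{0,1\}$ with $a\ge1$ acts on states through their characteristic vectors.

**Theorem 15.** *Let $\Omega$ be a set of Boolean operations. Closure under $\Omega$ has an effective syntax if and only if every operation in $\Omega$ depends on at most one argument.*

*Proof.* Suppose that an $a$-ary $\omega\in\Omega$ depends on at least two arguments. Identify $\{0,1\}^a$ with $[m]_0$, where $m=2^a-1$ and the zero vector is $0$. Let $x_i$ consist of the vectors whose $i$th entry is $1$, and let $R=\{x_1,\dots,x_a\}$.

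Boolean subalgebras are closed under all operations. An effective syntax would therefore satisfy the hypothesis of Theorem 10(2). For the resulting program and graph, $B_{x_1},\dots,B_{x_a}$ are undefined. Their image under $\omega$ is $B_y$ with $y=\omega^{-1}(1)$. The members of $R^+$ are the truth sets of constants and literals, so $y\notin R^+$. Closure fails.

Conversely, suppose that every operation depends on at most one argument. Let $M$ be the monoid generated by the maps $b\mapsto\omega(b,\dots,b)$ for $\omega\in\Omega$. It has at most four elements, and closure under $\Omega$ is closure under $M$.

Given $\Pi$, make a copy with fresh intensional predicates and goal $q_\gamma$ for each $\gamma\in M$. Let this copy read $\gamma(U)$, defined by nonrecursive rules, in place of $U$. Add one rule for $q$ whose body contains $q_\gamma$ and $\neg q_\gamma$ for every $\gamma$. The new goal is undefined exactly when $\gamma(U)\in\mathrm{Und}_\Pi(D)$ for all $\gamma\in M$. These states are closed under $M$. They equal $\mathrm{Und}_\Pi(D)$ whenever that family is closed under $M$. The transformed programs form an effective syntax. ∎

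For example, no r.e. set of first-order or fixed-point sentences preserved under intersections of $U$ on finite graphs expresses all first-order sentences with that property. Over arbitrary structures, the preserved first-order sentences are themselves r.e. by the completeness theorem.

## 6 Conclusion and Outlook

With one fixed binary relation and no order, every effective sufficient condition for coverage misses a simple program, even after rewriting. The same holds for every nontrivial property that admits all families with at most one member and is closed under sharing. Among closure conditions, exactly those given by essentially unary operations have an effective syntax.

Two questions remain. First, does coverage have an effective syntax on ordered databases? A negative answer would imply $\mathrm P\ne\mathrm{NP}$. Indeed, the condition "$U\in\mathrm{Und}_\Pi(D)$ and $\mathrm{Und}_\Pi(D)$ is a subcube" is in coNP. If $\mathrm P=\mathrm{NP}$, it can be translated effectively into stratified rules on ordered databases [1], and these translations give a syntax. Second, which properties closed under sharing have a syntax when they exclude some one-member family? Our method does not settle the case in which undefinedness is the parity of a set of mutable facts, or its negation.

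## References

[1] S. Abiteboul, R. Hull, and V. Vianu. *Foundations of Databases*. Addison-Wesley, 1995.

[2] M. Ajtai and Y. Gurevich. Monotone versus positive. *J. ACM* 34, 1987.

[3] N. Alechina and Y. Gurevich. Syntax vs. semantics on finite structures. In *Structures in Logic and Computer Science*, Springer, 1997.

[4] J. van Benthem, B. ten Cate, and X. Yang. When do modal definability and preservation theorems transfer to the finite? arXiv:2603.12171, 2026.

[5] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[6] Y. Chen and J. Flum. Forbidden induced subgraphs and the Łoś–Tarski theorem. arXiv:2008.00420, 2020.

[7] A. Dawar, L. Hella, and Ph. G. Kolaitis. Implicit definability and infinitary logic in finite model theory. *ICALP*, 1995.

[8] A. Dawar and A. Sankaran. Extension preservation in the finite and prefix classes of first order logic. *CSL*, 2021.

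[9] P. Erdős and A. Rényi. Asymmetric graphs. *Acta Math. Acad. Sci. Hungar.* 14, 1963.

[10] R. Fagin. Probabilities on finite models. *J. Symb. Log.* 41, 1976.

[11] J. Flum, M. Kubierschky, and B. Ludäscher. Games and total Datalog¬ queries. *Theor. Comput. Sci.* 239, 2000.

[12] Y. Gurevich and S. Shelah. On finite rigid structures. *J. Symb. Log.* 61, 1996.

[13] J. Hartmanis and L. Hemachandra. Complexity classes without machines: on complete languages for UP. *Theor. Comput. Sci.* 58, 1988.

[14] Ph. G. Kolaitis and M. Y. Vardi. Infinitary logics and 0–1 laws. *Inf. Comput.* 98, 1992.

[15] D. Kuperberg. Positive first-order logic on words and graphs. *Log. Methods Comput. Sci.* 19(3), 2023.

[16] Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[17] B. Rossman. Homomorphism preservation theorems. *J. ACM* 55, 2008.

[18] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

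[19] A. P. Stolboushkin and M. A. Taitslin. Finite queries do not have effective syntax. *Inf. Comput.* 153, 1999.

[20] R. B. Thapa. Causal resolution of undefined answers in Datalog with negation. arXiv:2611.11756, 2026.

[21] A. Van Gelder. The alternating fixpoint of logic programs with negation. *J. Comput. Syst. Sci.* 47, 1993.

# Appendix

## A Programs and Finite-Variable Queries

*Proof of Proposition 4.* The answer of a safe, constant-free program is invariant under renaming constants and under enlarging the grounding domain. Let $E,F$ be undefined databases. Take the instance with no fixed facts, mutable facts $E\cup F$, and observation $E$. By coverage, every database between $E\cap F$ and $E\cup F$ is undefined.

If some database is undefined, apply this to it and a disjoint copy. The empty database is then undefined. Hence the undefined databases are closed under subsets and unions. A database is therefore undefined exactly when each of its facts is undefined on its own. Up to renaming, there are only the three stated kinds of fact. ∎

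*Proof of Lemma 5.*

1. Let $k\ge1$ bound the number of variables in each rule, and fix a $k$-system between $(D,U)$ and $(D',U')$. Say that sets $X,X'$ of ground atoms *agree* if $A\in X\iff\pi(A)\in X'$ whenever $\pi$ belongs to the system and is defined on the constants of $A$. The input facts agree.

   Suppose that $X,X'$ agree. Compute the least models of their reducts in rounds, starting from the input facts, and assume that the current rounds agree. Let a rule instance derive $A$ in the next round, and let $\pi$ be defined on the constants of $A$. Restrict $\pi$ to these constants, and extend it to the at most $k$ values of the variables of the rule. The image of the instance survives in the other reduct, and its positive body has been derived. It therefore derives $\pi(A)$. By symmetry and induction, the least models agree.

   Thus all iterates of the alternating fixpoint agree. Taking the empty map shows that $q$ has the same value on both sides. Evaluating the fixpoint gives the required algorithm.

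2. Define $V(D)$ and equality by nonrecursive rules. The translation of relational calculus into nonrecursive Datalog with negation [1] gives a two-valued atom $p$ expressing the sentence. The rule $q\leftarrow p,\neg q$ makes $q$ undefined if $p$ is true, and false otherwise. ∎

A *construction* $\Gamma$ of width $\ell\ge1$ has finitely many labels $\lambda$, each with a length at most $\ell$ and a quantifier-free formula. The elements of $\Gamma(\mathfrak A)$ are the pairs $(\lambda,\bar a)$ such that $\bar a$ has that length and satisfies that formula in $\mathfrak A$. For each choice of labels, each relation of $\Gamma(\mathfrak A)$ is defined by a quantifier-free formula in the entries.

**Lemma 16.** *If $\Gamma$ has width $\ell$ and $\mathfrak A\equiv_{k\ell}\mathfrak B$, then $\Gamma(\mathfrak A)\equiv_k\Gamma(\mathfrak B)$.*

*Proof.* Take the maps of size at most $k$ of the form $(\lambda,\bar a)\mapsto(\lambda,\pi(\bar a))$, where $\pi$ belongs to a fixed $k\ell$-system. They are partial isomorphisms because $\pi$ preserves quantifier-free formulas. To extend a map of size less than $k$, restrict $\pi$ to the at most $(k-1)\ell$ entries in use. Then extend $\pi$ to the entries of the new element, on either side. ∎

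For a query $Q$, let $Q^d(D)$ consist of the states at distance $1,\dots,d$ from some member of $Q(D)$.

**Lemma 17.** *If $Q$ is invariant under $\equiv_k$, then both $Q$ and $Q^d$ are invariant under $\equiv_{k+d}$.*

*Proof.* Fix a $(k+d)$-system between $(D,U)$ and $(D',U')$. Let $\Delta\subseteq V(D)$ have at most $d$ elements. The system contains a map $\pi_0$ with domain $\Delta$; let $\Delta'$ be its image. The maps $\pi$ of size at most $k$ for which $\pi\cup\pi_0$ belongs to the system form a $k$-system between $(D,U\mathbin\triangle\Delta)$ and $(D',U'\mathbin\triangle\Delta')$. Hence $Q$ gives the same answer on these two structures. Since $|\Delta|=|\Delta'|$ and the argument is symmetric, both claims follow. ∎

## B Locks and Vaults

*Proof of Lemma 7.*

1. If a lock has a key, Condition 2 and finiteness imply that every binary relation on $\mathsf{Ref}$ has a code. By Condition 3, the reference graph has no nonidentity automorphism. There is thus at most one isomorphism in Condition 4, and by Condition 1 it determines $W$. In a standard lock, the map from $H$ to its copy is a key and opens $h$.

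2. Choose the edges and colours of a graph on $N$ vertices independently and uniformly. Consider the following extension property [10]: for all disjoint vertex sets $S,T$ with $|S|+|T|<k$ and each colour, some vertex of that colour outside $S\cup T$ is adjacent to all of $S$ and none of $T$.

   There are $O(N^k)$ requirements, and each fails with probability at most $(1-2^{-k})^{N-k}$. The property therefore holds with probability tending to one. So does the absence of nonidentity automorphisms [9]. Exhaustive search finds a coloured graph $(H,\chi)$ with both properties and more than $d$ vertices.

   The graph $(H,1-\chi)$ also has the extension property. Hence the partial isomorphisms of size at most $k$ between the two coloured graphs form a $k$-system. The case $S=T=\varnothing$ supplies a vertex $h$ of colour $0$. ∎

**Decoding.** The universe of the decoding consists of the looped vertices. The fact $S_i(a_1,\dots,a_r)$ holds if there is a path $u_1\to\dots\to u_r\to w_1\to\dots\to w_i$ of loop-free vertices such that

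* $u_l\to a_l$ for each $l\in[r]$,
* no $w_l$ has an edge to a looped vertex, and
* $w_i$ has no outgoing edge.

In the graph of a vault, such a path is a final segment of the path of a fact. All arities are positive, so the number of vertices after the last edge to a looped vertex identifies the relation symbol. The arguments then match. Thus decoding recovers the vault.

*Proof of Lemma 8.*

1. By Lemma 7(1), Condition (a) determines the intersection of $U$ with each lock. It also determines $U$ outside the locks. Hence each $\varphi_j$ has at most one satisfying state, even if the locks overlap. If it has one, Condition (b) gives $|Z|=f_j(|X_1|,\dots,|X_n|)$. If this happens for two indices, then $(|X_1|,\dots,|X_n|)$ solves $e$.

2. Since $0\notin x_j$, the state determined by (a) is $B_{x_j}$. It meets each lock of a $j$-slot in its key, and that key opens exactly $h$. As $\chi(h)=0$, equation (1) shows that the table read in (b) is $T_j$. ∎

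*Proof of Lemma 9.* By transitivity, we may assume that the vaults differ in the membership of one slot $s$ in one table $T_j$, where $y$ does not expose $j$.

1. *A closed lock.* Suppose that $y$ contained exactly one entry of every pair in $C_j=x_j\times([m]_0\setminus x_j)$. Both factors are nonempty, so $y$ would be one of them and would expose $j$. Hence some $(a,b)\in C_j$ has both entries in $y$ or both outside $y$. Let $L$ be the lock of $s$ of this type. The state $B_y$ contains all of $L$ or none of it.

2. *Partial isomorphisms.* Fix a $k$-system between $(H,\chi)$ and $(H,1-\chi)$. For a map $\pi$ in this system, define a partial map $\hat\pi$ on the common universe of the two vaults. For $v\in\operatorname{dom}\pi$, it sends the $\mathsf{In}$ vertex $v$ of $L$ to $\pi(v)$, and each pair element $(v,v')$ of $L$ to $(\pi(v),v')$. It is undefined on the other $\mathsf{In}$ vertices and pair elements of $L$. It fixes all remaining elements.

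   The map $\hat\pi$ is injective and preserves the lock relations in both directions. It keeps each lock element in its lock, so it also preserves the $\mathsf{Has}$ relations and membership in $B_y$.

   It remains to consider the $\mathsf{Bit}$ relations. A tuple in the domain of $\hat\pi$ is a tuple of a given slot exactly when its image is. Tuples of slots other than $s$ are fixed and have the same status in both vaults. In a tuple of $s$, exactly one entry $v$ lies in $L$, and $\chi(\pi(v))=1-\chi(v)$. The first term of (1) changes as well, so the parity is preserved. Thus $\hat\pi$ is a partial isomorphism from $(\mathfrak V,B_y)$ to $(\mathfrak V',B_y)$.

3. *Extension.* Take all restrictions of the maps $\hat\pi$ to at most $k$ elements. Each element involves at most one $\mathsf{In}$ vertex of $L$. Given a restriction of size less than $k$, restrict $\pi$ to the fewer than $k$ vertices involved. If a new element, on either side, involves a further vertex, extend $\pi$ to it. Hence these restrictions form a $k$-system. ∎

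## C Forced Patterns

We use the theorem of Davis, Putnam, Robinson, and Matiyasevich [16]: it is undecidable whether an equation $f=g$ with coefficients in $\mathbb N$ has a solution in natural numbers. The solvable equations are r.e., so the unsolvable equations are not.

*Proof of Theorem 10.* We prove both parts together. For Part 1, let $\theta_e=\varphi_e$, and write $S^*=S$ for a family $S$. For Part 2, write $S^*=S^+$ and let
$$\theta_e(U)\;=\;\varphi_e(U)\ \vee\ \varphi_e(V(D)\setminus U)\ \vee\ U=\varnothing\ \vee\ U=V(D).$$
Suppose that $e$ is unsolvable. By Lemma 8(1), $\theta_e$ has at most one satisfying state per graph in Part 1. In Part 2 its satisfying states form a Boolean subalgebra. In either case, the query of $\theta_e$ belongs to $\mathcal Q$.

1. *The test.* Let $e$ be an equation, and let $Q$ be presented with the number $k$. Let $\ell$ be the largest arity in the vault signature, and put $k'=\ell(k+d)$. Compute a $k'$-hiding triple with more than $d$ vertices, and use it in all vaults for this equation and presentation.

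   The passage from a vault with the state $B_y$ to its graph with the state $B_y$ is a construction of width $\ell$. The new vertices belong to the state exactly when $0\in y$. Lemmas 16 and 17 give the following implication.

   $(\dagger)$ If $(\mathfrak V,B_y)\equiv_{k'}(\mathfrak V',B_y)$, then $Q$ has the same answer at $B_y$ on the two graphs, and so does $Q^d$.

   For $j\in[t]$ and $\bar c\in\mathbb N^n$, let $\mathfrak V_j(\bar c)$ be the following vault. The set $X_i$ has $c_i$ elements, $Z$ is a copy of $P_j$, the table $T_j$ is the natural bijection, and all other tables are empty. Let $D_j(\bar c)$ be its graph. The presentation *passes the test for $e$* if, for all $j$, $\bar c$, and $y\subseteq[m]_0$,
$$B_y\in Q(D_j(\bar c))\iff y\in\{x_j\}^*,\qquad\text{and}\qquad B_y\notin Q^d(D_j(\bar c)). \tag{2}$$

2. *Every presentation of $\theta_e$ passes.* The set $Z$ is nonempty because $f_j\ge1$, so the empty tables are invalid. By Lemma 8(2), the satisfying states of $\theta_e$ on $D_j(\bar c)$ are exactly the sets $B_y$ with $y\in\{x_j\}^*$. This gives the first condition of (2).

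   There is at least one $j$-slot, and every index in $[m]_0$ occurs in a pair of $C_j$. Both the key of a standard lock and its complement have more than $d$ elements. Hence every block has more than $d$ elements, and distinct block states are at distance greater than $d$. This gives the second condition.

3. *The test is decidable.* Let $\mathfrak S(\bar c)$ consist only of disjoint unary relations $X_1,\dots,X_n$ of sizes $\bar c$. For fixed $j$ and $y$, the structure $(\mathfrak V_j(\bar c),B_y)$ is obtained from $\mathfrak S(\bar c)$ by a construction independent of $\bar c$.

   Indeed, an element of $Z$ is named by a monomial occurrence and a tuple. A slot is named by its table index and two such names. A lock element is named by its slot, its type, and its position in the finite standard lock. A $j$-slot belongs to $T_j$ exactly when its two names coincide. All relations, and membership in $B_y$, thus depend only on labels, sorts, and equalities between entries.

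   We can compute the width $w$ of this construction. Put $N=k'w$. If $\min(c_i,N)=\min(c'_i,N)$ for all $i$, the sort-preserving partial bijections of size at most $N$ show that $\mathfrak S(\bar c)\equiv_N\mathfrak S(\bar c')$. By Lemma 16 and $(\dagger)$, it suffices to check (2) for $\bar c\in\{0,\dots,N\}^n$. The algorithm in the presentation performs these finitely many checks.

4. *A solvable equation is passed.* Let $\mathcal E$ be the set of equations whose test is passed by some presentation in the enumeration of $\mathcal Q$. By Step 3, $\mathcal E$ is r.e. By Step 2, it contains every unsolvable equation. It therefore also contains a solvable equation $e$. Fix a presentation of some $Q\in\mathcal Q$ that passes its test, and fix a solution $\bar c$.

5. *The pattern.* All the values $f_j(\bar c)$ are equal. Take sets $X_i$ of size $c_i$, a set $Z$ of this common size, and a valid table $T_j$ for every $j$. Let $\mathfrak V$ be the resulting vault and $D$ its graph. Its blocks are nonempty, as in Step 2.

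   Let $y\subseteq[m]_0$. Let $j$ be the index exposed by $y$, or any index if none is exposed. By Lemma 9, emptying all tables except $T_j$ preserves $(\mathfrak V,B_y)$ up to $\equiv_{k'}$. Renaming the elements of $Z$ through the bijection $T_j$ turns the resulting vault into $\mathfrak V_j(\bar c)$ and preserves its blocks. By $(\dagger)$ and (2),
$$B_y\in Q(D)\iff y\in\{x_j\}^*,\qquad\text{and}\qquad B_y\notin Q^d(D).$$

   Finally, $y\in\{x_j\}^*$ if and only if $y\in R^*$. Indeed, if $y$ is $x_i$ or its complement, then $y$ exposes $i$, so $j=i$. In Part 2, the sets $\varnothing$ and $[m]_0$ belong to both families. Thus $Q$, $D$, and $B_0,\dots,B_m$ have the required properties. ∎
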